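# A SHARP HORIZON-FREE THRESHOLD FOR KL-REGULARIZED BILEVEL REWARD SHAPING WITH RESTARTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that receive one outcome per episode are often trained with turn-level rewards learned from those outcomes. Bilevel reward shaping scores such a reward on the trajectories that it induces, but its existing analysis reaches only stationary points. This paper determines exactly when accuracy on those trajectories guarantees a good policy, for KL regularization with coefficient $\beta$ in finite, terminating, possibly stochastic environments. We measure a log-ratio reward by the expected total credit that it overstates along its own trajectories, in the worst case over restart points. If this error is below $\beta/e$, the regularized suboptimality obeys an explicit, unimprovable bound that involves neither the horizon nor a coverage coefficient. If $1/e$ is replaced by any larger constant, the success rate can tend to zero as $\beta\to0$ while the optimal one tends to one. The result follows from an exact worst-case law for approximate soft policy iteration. We also learn an $\epsilon$-optimal regularized policy, for $\epsilon\le\beta$, from $\tilde O(C\log|\mathcal F|/(p_0\beta^3\epsilon^2))$ episodes. This assumes restarts that cover every transition within a factor $C$, reference action probabilities of at least $p_0$, and a finite class $\mathcal F$ that represents the credits of the learner's policies. The horizon enters only through these assumptions.

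## 1 INTRODUCTION

Language-model agents search, browse and call tools over many turns, and they are usually told only whether the whole episode succeeded. A growing line of work converts this signal into turn-level rewards. PRIME (Cui et al., 2025) and iStar (X. Liu et al., 2026) fit a log-ratio of language models to the outcomes of the current policy. Bilevel Agentic Reward Shaping, or BARS (Anonymous, 2027), observes that the reward changes the policy and hence the data. It therefore scores each reward on the trajectories that the reward induces, and proves convergence to a stationary point of that score.

However, the purpose of the reward is to produce a successful policy. Suppose that a reward assigns nearly correct credit on its own trajectories. Must its policy be nearly optimal? There is reason for doubt. The correct credit for a turn depends on how the agent continues, so a poor policy and a poor reward might confirm each other. Standard arguments exclude this only after multiplying the error by the horizon or by a distribution-mismatch coefficient. Both can be very large in the tasks for which turn-level rewards are meant.

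In this paper, we show that KL regularization removes these factors up to a precise error level, and no further. The error is measured from every restart point, that is, from the prompt distribution and after every state-action pair. Our contributions are as follows.

**1. A Sharp Threshold.** If a log-ratio reward overstates its own policy's credit by less than $\beta/e$ per trajectory, its regularized suboptimality is bounded independently of the horizon. We give the exact worst-case bound, which is asymptotic to the error itself. For any larger constant, the success rate can collapse (Theorems 2 and 5).

**2. An Exact Law of Error Propagation.** We determine the worst-case effect of every sequence of reward errors on the alternation between reward learning and policy updates (Theorems 1 and 5).

**3. The Role of the Loss and of the Dependency.** We characterize the pointwise losses that admit a horizon-free guarantee. The squared loss does not (Theorem 6). We also show that the reward's effect on the *states* can be ignored at a constant cost, while its effect on the *actions* cannot (Theorem 3 and Proposition 1).

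**4. Learning from Outcomes.** Under restart coverage, action coverage and realizability of credits, regressing outcomes on summed turn-level rewards finds a near-optimal policy. The number of episodes is polynomial in $1/\beta$ and has no explicit dependence on the horizon (Theorem 4).

## 2 RELATED WORK

**Reward Learning from Outcomes.** PRIME, iStar and BARS are closest in purpose. The dependence of the data on the learned model is also studied in bilevel alignment (Chakraborty et al., 2024) and performative prediction (Perdomo et al., 2020). Jia et al. (2025) learn additive rewards from outcomes under state-action coverage, at a cost polynomial in the horizon. Our question parallels the calibration of surrogate losses in classification (Bartlett et al., 2006). Imitation learning also uses on-policy errors (Ross et al., 2011), but its target is a fixed expert.

**Approximate Policy Iteration.** Known error bounds contain powers of the effective horizon, and often a coverage coefficient (Kakade & Langford, 2002; Munos, 2003; Geist et al., 2019; Vieillard et al., 2020). Jiao et al. (2026) propagate evaluation residuals and KL update errors in continuous-time control. Exact policy iteration is a Newton method (Puterman & Brumelle, 1979), and its soft version converges quadratically in a neighborhood that depends on the discount factor (Cen et al., 2022; J. Liu et al., 2024). Our law is global, allows errors, and contains no discount factor. Its proof is in the spirit of the lemma of Khasminskii (1959), which bounds exponential moments by worst-case first moments.

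**Horizon-Free RL.** Following a question of Jiang & Agarwal (2018), episode bounds with at most logarithmic horizon dependence were found for tabular MDPs (Zhang et al., 2022), linear MDPs (Zhang et al., 2024) and classes of transition models (Wang et al., 2025). Recent analyses of KL-regularized MDPs work with estimated transition kernels (A. Liu, 2026a;b). To our knowledge, Theorem 4 is the first horizon-free bound polynomial in $1/\beta$ for a model-free method with a general function class under one-step coverage. It uses the centered regression of Pan et al. (2022) and median-of-means selection (Lugosi & Mendelson, 2020; Lecué & Lerasle, 2020).

## 3 PRELIMINARIES

The environment has finite state and action sets $\mathcal S$ and $\mathcal A$. A state may be the full interaction history or any Markov summary of it. A *restart point* $z$ is either the root $0$ or a pair $(s,a)$. After $z$, the next state is $s$ with probability $P(s|z)$. With the remaining probability, the episode ends with an outcome $R\in[0,1]$ whose law depends on $z$. The prompt distribution is $P(\cdot|0)$.

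We assume that the environment is *terminating*: from any state, however actions are chosen, the episode ends within some fixed number of turns with positive probability. Episode lengths then have geometric tails. This covers finite horizons and discounting, viewed as random termination. No bound below depends on the rate of termination.

Policies are Markov and have full support. We write $E^\pi_z$ for expectation over the turns $(S_t,A_t)$ that follow $z$ under $\pi$, and $\sum_t$ for a sum over those turns. Let $\mathrm{KL}_s(\pi\|\pi')$ be the KL divergence between the action distributions at $s$. Given a reference policy $\pi_{\rm ref}$ and $\beta\in(0,1]$, define

$$Q^\pi(z)=E^\pi_z\Big[R-\beta\sum_t \mathrm{KL}_{S_t}(\pi\|\pi_{\rm ref})\Big],\qquad J(\pi)=Q^\pi(0).\tag{1}$$

The optimal value $Q^*$ lies in $[0,1]$ and is attained at every $z$ by $\pi^*\propto\pi_{\rm ref}e^{Q^*/\beta}$ (Haarnoja et al., 2017). We measure suboptimality in units of $\beta$:

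$$D^\pi(z)=\frac{Q^*(z)-Q^\pi(z)}{\beta},\qquad \Delta(\pi)=\max_z D^\pi(z).\tag{2}$$

Thus $\Delta(\pi_{\rm ref})\le1/\beta$, and the success rate $E^\pi_0[R]$ is at least $J(\pi^*)-\beta\Delta(\pi)$.

## 4 PROBLEM FORMULATION

We first describe the turn-level reward and the credit that it should predict, and then state the bilevel problem.

### 4.1 Turn-level reward parameterization

We use the log-ratio reward

$$r_\theta(s,a)=\beta\log\frac{\pi_\theta(a|s)}{\pi_{\rm ref}(a|s)}.\tag{3}$$

Every turn-level reward has a normalized version of this form, obtained by taking $\pi_\theta$ to be the policy that it induces. In expectation, the two differ by potential-based shaping (Ng et al., 1999). Our results apply to other parameterizations, including that of BARS, through this normalized version.

When the agent continues with a policy $\mu$, the outcomes determine the *credit*

$$A^\mu(s,a)=Q^\mu(s,a)-\beta\log\sum_{a'}\pi_{\rm ref}(a'|s)e^{Q^\mu(s,a')/\beta}.\tag{4}$$

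This is the log-ratio reward of $\mu^+=\pi_{\rm ref}e^{A^\mu/\beta}$, the result of one soft policy iteration from $\mu$.

### 4.2 Bilevel optimization

We score a reward with the LINEX loss (Zellner, 1986), which Garg et al. (2023) use to fit soft values:

$$\varphi(x)=x-1+e^{-x}.$$

It is nonnegative, behaves like $x^2/2$ near zero, and satisfies $\varphi(1)=1/e$. We write $\varphi^{-1}$ for its inverse on $[0,\infty)$. Define

$$L(\pi_\theta;\mu)=\max_z E^{\pi_\theta}_z\Big[\sum_t\varphi\Big(\frac{r_\theta(S_t,A_t)-A^\mu(S_t,A_t)}{\beta}\Big)\Big].\tag{5}$$

The bilevel problem is

$$\min_\theta\ L(\pi_{r_\theta};\pi_{r_\theta})\tag{6}$$

$$\text{s.t. }\ \pi_{r_\theta}\text{ maximizes }E^\pi\Big[\sum_t r_\theta(S_t,A_t)-\beta\,\mathrm{KL}_{S_t}(\pi\|\pi_{\rm ref})\Big]\text{ from every state}.\tag{7}$$

**The lower-level problem (7).** Its objective equals $-\beta E^\pi[\sum_t\mathrm{KL}_{S_t}(\pi\|\pi_\theta)]$, so $\pi_{r_\theta}=\pi_\theta$.

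**The upper-level problem (6).** The argument of $\varphi$ in (5) is $x=\log(\pi_\theta/\mu^+)$, and $e^{-x}$ has mean one under $\pi_\theta$ at every state. Hence

$$L(\pi_\theta;\mu)=\frac1\beta\max_zE_z^{\pi_\theta}\Big[\sum_t(r_\theta-A^\mu)(S_t,A_t)\Big]=\max_zE_z^{\pi_\theta}\Big[\sum_t\mathrm{KL}_{S_t}(\pi_\theta\|\mu^+)\Big].\tag{8}$$

So $\beta L$ is the total credit that the reward overstates on the trajectories it induces.

**Remark (distinctions from prior works).** Scoring a reward on its induced trajectories is the idea of BARS. Our upper level differs in two ways. It compares the reward with the credit, instead of applying cross-entropy or DPO losses to whole trajectories. It also takes a maximum over restart points, which Corollary 1 and Theorem 4 relax.

## 5 ALGORITHM AND CONVERGENCE GUARANTEE

Algorithm 1 alternates between reward alignment and policy updates. It is idealized in that it specifies only the accuracy of each reward. When all $b_k=0$, it is soft policy iteration.

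> **Algorithm 1** Alternating reward shaping
>
> **Input:** Policy $\pi_0$ and error levels $b_0,\dots,b_{K-1}\ge0$. **Output:** Policy $\pi_K$.
>
> For $k=0,\dots,K-1$:
> 1. **Reward alignment:** Find $\theta_{k+1}$ with $L(\pi_{\theta_{k+1}};\pi_k)\le\varphi(b_k)$.
> 2. **Policy update:** Set $\pi_{k+1}=\pi_{\theta_{k+1}}$.

For a current policy $\mu$ and a new policy $\pi$, define the accumulated gain and error

$$G(z)=E^\pi_z\Big[\sum_t\mathrm{KL}_{S_t}(\mu\|\mu^+)\Big],\qquad W(z)=E^\pi_z\Big[\sum_t\mathrm{KL}_{S_t}(\pi\|\mu^+)\Big].$$

The usual contraction argument keeps only the first term of $G$, which is why it loses a factor of the horizon. The next lemma bounds the whole sum.

**Lemma 1.** *Let $m\ge\Delta(\mu)$ and $\lambda>0$, and define $\psi_\lambda(x)=\lambda\log\frac{1+\lambda-e^{-m}}{1+\lambda-e^{x-m}}$ on $[0,m]$. At every restart point,*

$$D^\pi=D^\mu-G+W\qquad\text{and}\qquad G+\lambda W\ge\psi_\lambda(D^\mu).$$

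Optimizing $\lambda$ gives the propagation law. For $0\le b<1$, let

$$\Gamma(b)=-b-\log(1-b).$$

**Theorem 1.** *For all policies $\mu$ and $\pi$,*

$$\Delta(\pi)\le\varphi\Big(\Delta(\mu)+\varphi^{-1}\big(L(\pi;\mu)\big)\Big).\tag{9}$$

*Consequently, let $\pi_0=\pi_{\rm ref}$, $b_k\le b<1$ and $0<\epsilon\le1/e$. Then Algorithm 1 reaches $\Delta(\pi_K)\le\Gamma(b)+\epsilon$ within $O\big((1/\beta+\log(1/\epsilon))/(1-b)\big)$ rounds. If $b=0$, then $1/\beta+\log_2\log(1/\epsilon)+O(1)$ rounds suffice.*

Taking $\mu=\pi$ answers the question posed in the introduction.

**Theorem 2.** *If $L(\pi;\pi)<1/e$, then $\Delta(\pi)\le\Gamma\big(\varphi^{-1}(L(\pi;\pi))\big)$.*

As $L\to0$, this bound is $(1+O(\sqrt L))L$, so small errors pass to the policy with essentially no amplification. The theorem applies to every reward with objective below $1/e$ in (6), however it was found. Moreover, accuracy is needed only at restart points that the optimal policy visits.

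**Corollary 1.** *Fix $0\le b<1$, and call $z$ bad if $E_z^\pi[\sum_t\mathrm{KL}_{S_t}(\pi\|\pi^+)]>\varphi(b)$. Let $Z$ be the first bad restart point of an episode. Then*

$$J(\pi^*)-J(\pi)\le\beta\,\Gamma(b)+E_0^{\pi^*}\big[(Q^*-Q^\pi)(Z);\ Z\text{ exists}\big].$$

**Reusing the Current Trajectories.** The loss (5) refers to states visited by a policy that has not yet been run. The next lemma transfers a cost between policies without a density ratio.

**Lemma 2.** *Let $c:\mathcal S\to[0,\infty)$ satisfy $\max_zE_z^\mu[\sum_tc(S_t)]\le\eta$. Then, for every $\pi$ and $z$,*

$$E_z^\pi\Big[\sum_tc(S_t)\Big]\le5\eta\big(\tfrac12+G(z)+W(z)\big).$$

An accurate new policy can therefore accumulate much more cost than $\mu$ only by also accumulating gain, and the gain pays for it.

**Theorem 3.** *If $\max_zE_z^\mu[\sum_t\mathrm{KL}_{S_t}(\pi\|\mu^+)]\le\eta\le1/60$, then*

$$\Delta(\pi)\le\Delta(\mu)-0.4\min\{\Delta(\mu),1\}+6\eta.$$

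**Learning from Outcomes.** We now learn the credit from sampled episodes.

**Assumption 1.** *Episodes can be started from a distribution $\omega$ on $\mathcal S$ with $P(s|z)\le C\omega(s)$ for all $z$ and $s$. Also, $\pi_{\rm ref}(a|s)\ge p_0$ for all $(s,a)$.*

The first condition is the one-step coverage of Munos (2003), and it allows arbitrarily long episodes. For example, if $P$ has rank $d$, the normalized sum of the rows in a barycentric spanner gives $C\le d$. However, if episodes last $T$ turns and the state records the turn index, then $C\ge T$.

Fix $0<\epsilon\le\beta$ and set

$$\eta=\frac{\epsilon}{70\beta},\qquad\alpha=\frac{\eta\beta^2}{32},\qquad\zeta=\frac{p_0\alpha\eta}{4C}=\Theta\Big(\frac{p_0\epsilon^2}{C}\Big).\tag{10}$$

Let $\mathcal F$ be a finite class of functions $\mathcal S\times\mathcal A\to[-1,1]$, and let $\pi_f\propto\pi_{\rm ref}e^{f/\beta}$. Define

$$e_\mu(f)=E^\mu_{S_1\sim\omega}\Big[\sum_t\mathrm{Var}_{a\sim\mu(\cdot|S_t)}\Big(\frac{f(S_t,a)-Q^\mu(S_t,a)}\beta\Big)\Big].$$

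**Assumption 2.** *If $\mu=\pi_{\rm ref}$, or $\mu=(1-\alpha)\pi_{f'}+\alpha\pi_{\rm ref}$ for some $f'\in\mathcal F$, then $\min_{f\in\mathcal F}e_\mu(f)\le\zeta$.*

This holds when $\mathcal F$ contains each such credit $A^\mu$ up to a function of the state. Neither state values nor transitions need to be represented.

> **Algorithm 2** Reward shaping from outcomes
>
> **Input:** $\mathcal F$, $\omega$, $\alpha$ and integers $K,N,n$. **Output:** Policy $\pi_K$.
>
> Set $\pi_0=\pi_{\rm ref}$. For $k=0,\dots,K-1$, with $\mu=\pi_k$:
> 1. **Policy rollout:** Run $\mu$ from $\omega$ for $N$ groups of $n$ episodes. Label each episode with $Y=R/\beta-\sum_t\mathrm{KL}_{S_t}(\mu\|\pi_{\rm ref})$.
> 2. **Reward alignment:** For a function $h$, let $M_h=\sum_t\big(h(S_t,A_t)-E_{a\sim\mu}h(S_t,a)\big)$. Let $\hat L_j(f)$ be the mean of $(Y-M_{f/\beta})^2$ in group $j$. Choose $\hat f\in\arg\min_{f\in\mathcal F}\max_{f'\in\mathcal F}\mathrm{median}_j\big(\hat L_j(f)-\hat L_j(f')\big)$.
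> 3. **Policy update:** Set $\pi_{k+1}=(1-\alpha)\pi_{\hat f}+\alpha\pi_{\rm ref}$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. Take $K=\lceil4/\beta\rceil+\lceil2\log(1/\eta)\rceil$, let $N$ be the least odd integer above $32\log(K|\mathcal F|/\delta)$, and take $n=\lceil c_0\log^2(1/(\beta\zeta))/(\beta^2\zeta)\rceil$ for a sufficiently large universal constant $c_0$. With probability at least $1-\delta$, Algorithm 2 returns a policy with $Q^*(z)-Q^{\pi_K}(z)\le\epsilon$ at every restart point. It uses*

$$\tilde O\Big(\frac{C\log(|\mathcal F|/\delta)}{p_0\,\beta^3\,\epsilon^2}\Big)$$

*episodes, where $\tilde O$ hides only logarithms of $C$, $1/p_0$, $1/\beta$ and $1/\epsilon$.*

All proofs are in Appendix A.

## 6 SHARPNESS AND ABLATIONS

In this section, we show that Theorems 1 and 2 cannot be improved. We then examine the choice of loss and of sampling distribution.

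### 6.1 Sharpness of the main results

**Theorem 5.** *The following hold already for finite-horizon environments with two actions.*

*(a) Let $m_0>0$ and $b_0,\dots,b_{K-1}\ge0$, and set $m_{k+1}=\varphi(m_k+b_k)$. For every $\epsilon>0$, some run of Algorithm 1 has $\Delta(\pi_0)\le m_0$ and $D^{\pi_k}(0)\ge m_k-\epsilon$ for all $k\le K$.*

*(b) Let $0<b\le1$ and $0<d<\Gamma(b)$, where $\Gamma(1)=\infty$. Some environment has a policy with $L(\pi;\pi)\le\varphi(b)$ and $D^\pi(0)>d$.*

*(c) Fix $\kappa>1/e$. For all sufficiently small $\beta$, some environment has a policy with $L(\pi;\pi)\le\kappa$ and success rate $O_\kappa(\beta\log(1/\beta))$, while $\pi^*$ has success rate $1-O_\kappa(\beta\log(1/\beta))$.*

In these examples, the reward slightly favors quitting. A policy that quits too early lowers the value of continuing, and so makes quitting look nearly correct. At error $1/e$, this feedback can sustain itself over arbitrarily many turns.

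### 6.2 Changing the loss

Let $\ell:\mathbb R\to[0,\infty)$ satisfy $\ell(0)=0$, and let $L_\ell$ be (5) with $\ell$ in place of $\varphi$. Call $\ell$ *horizon-free* if there are $\kappa>0$ and $M<\infty$ such that $L_\ell(\pi;\pi)\le\kappa$ implies $\Delta(\pi)\le M$, for every environment and reference policy.

**Theorem 6.** *The loss $\ell$ is horizon-free if and only if there are $c>0$ and $\lambda\in\mathbb R$ with*

$$\ell(x)+\lambda(e^{-x}-1)\ge c\,\varphi(x)\quad\text{for all }x.\tag{11}$$

If $\ell$ is differentiable at zero, then (11) forces $\lambda=0$. A smooth loss must therefore penalize understated credit exponentially. This excludes the squared, Huber and log-cosh losses. Algorithm 2 can use squared errors because its mixing step keeps every action in the data.

### 6.3 Ignoring the dependency

Theorem 3 draws states from the current policy but weights actions by the new one. Drawing both from the current policy gives no guarantee.

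**Proposition 1.** *Fix any such $\ell$, any $K$ and any $\eta>0$. There are a one-turn environment and policies $\pi_0,\dots,\pi_K$ such that $E_{a\sim\pi_k}[\ell(\log(\pi_{k+1}(a)/\pi_k^+(a)))]\le\eta$ for all $k<K$, and every $\pi_k$ has success rate at most $\eta$. In this environment, $\pi^*$ has success rate at least $1-e^{-1/\beta}$.*

## 7 CONCLUSION

Under KL regularization, a turn-level reward that is accurate on its own trajectories, from every restart point, certifies global near-optimality. The certificate is independent of the horizon precisely when the permitted error is below $\beta/e$. The same analysis gives the exact propagation of reward errors. With restart coverage, action coverage and realizable credits, it also gives an episode bound for learning from outcomes that has no explicit horizon dependence.

## REFERENCES

Anonymous. Learning to shape the reward for agentic reinforcement learning via bilevel optimization. Submission to *ICLR*, 2027.

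P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.

L. Birgé and P. Massart. Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. *Bernoulli*, 1998.

D. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1973.

S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.

S. Chakraborty et al. PARL: A unified framework for policy alignment in reinforcement learning from human feedback. In *ICLR*, 2024.

G. Cui et al. Process reinforcement through implicit rewards. arXiv:2502.01456, 2025.

D. Garg, J. Hejna, M. Geist, and S. Ermon. Extreme Q-learning: MaxEnt RL without entropy. In *ICLR*, 2023.

M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. In *ICML*, 2019.

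T. Haarnoja, H. Tang, P. Abbeel, and S. Levine. Reinforcement learning with deep energy-based policies. In *ICML*, 2017.

Z. Jia, A. Rakhlin, and T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581, 2025.

N. Jiang and A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. In *COLT*, 2018.

Y. Jiao, P. Wu, J. Z. Yang, R. Zhang, and T. Zhou. Policy and value iteration for entropy-regularized stochastic control. arXiv:2611.34002, 2026.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

R. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 1959.

G. Lecué and M. Lerasle. Robust machine learning by median-of-means: Theory and practice. *Annals of Statistics*, 2020.

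A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026a.

A. Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026b.

J. Liu, W. Li, and K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

X. Liu et al. Agentic reinforcement learning with implicit step rewards. In *ICLR*, 2026.

G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. *JEMS*, 2020.

R. Munos. Error bounds for approximate policy iteration. In *ICML*, 2003.

A. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

H.-R. Pan, N. Gürtler, A. Neitz, and B. Schölkopf. Direct advantage estimation. In *NeurIPS*, 2022.

J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020.

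M. Puterman and S. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 1979.

S. Ross, G. Gordon, and D. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*, 2011.

N. Vieillard et al. Leverage the average: An analysis of KL regularization in reinforcement learning. In *NeurIPS*, 2020.

Z. Wang, D. Zhou, J. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. In *ICLR*, 2025.

A. Zellner. Bayesian estimation and prediction using asymmetric loss functions. *JASA*, 1986.

Z. Zhang, X. Ji, and S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. In *COLT*, 2022.

Z. Zhang, J. Lee, Y. Chen, and S. Du. Horizon-free regret for linear Markov decision processes. In *ICLR*, 2024.

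## A PROOFS

Write $B=1/\beta$ and $(Pc)(z)=\sum_sP(s|z)c(s)$. For a function $F$ of restart points, $E_\pi F$ denotes the function $s\mapsto\sum_a\pi(a|s)F(s,a)$. We use two standard facts.

*Gibbs inequality.* For distributions $p,q$, a function $x$ and $\lambda>0$,

$$-\lambda\log E_qe^{-x/\lambda}-\lambda\mathrm{KL}(p\|q)\ \le\ E_px\ \le\ \lambda\log E_qe^{x/\lambda}+\lambda\mathrm{KL}(p\|q).\tag{12}$$

*Unrolling.* If $F\le P(c+E_\pi F)$, then $F(z)\le E_z^\pi[\sum_tc(S_t)]$, and likewise for $\ge$ and $=$. This follows by iteration, because the episode ends almost surely.

Throughout, $g(s)=\mathrm{KL}_s(\mu\|\mu^+)$ and $w(s)=\mathrm{KL}_s(\pi\|\mu^+)$.

### A.1 Proof of Lemma 1

Let $\Lambda(s)=\log\sum_a\pi_{\rm ref}(a|s)e^{Q^\mu(s,a)/\beta}$. By the definition of $\mu^+$, every policy $\pi'$ satisfies

$$E_{\pi'}Q^\mu/\beta-\mathrm{KL}(\pi'\|\pi_{\rm ref})=\Lambda-\mathrm{KL}(\pi'\|\mu^+).$$

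Subtract the Bellman equation of $\mu$ from that of $\pi$, and use this identity for both policies:

$$(Q^\pi-Q^\mu)/\beta=P\big(g-w+E_\pi(Q^\pi-Q^\mu)/\beta\big).$$

Unrolling gives $D^\pi=D^\mu-G+W$.

Next, let $y=\log E_{\mu^+}e^{D^\mu}$, which takes values in $[0,m]$. In units of $\beta$, the optimal state value is $\log E_{\pi_{\rm ref}}e^{Q^*/\beta}=\Lambda+y$, and the state value of $\mu$ is $\Lambda-g$. Therefore

$$D^\mu=Pg+Py.$$

Write $\psi=\psi_\lambda$. Its derivative $\lambda e^{x-m}/(1+\lambda-e^{x-m})$ is increasing and lies in $(0,1]$ on $[0,m]$. So $\psi$ is convex and 1-Lipschitz, and $\psi(0)=0$. Jensen's inequality, with the termination probability placed at $0$, gives

$$\psi(D^\mu)\le Pg+\psi(Py)\le Pg+P\psi(y).$$

The function $e^{-\psi(x)/\lambda}$ is affine in $e^x$. Together with (12), this yields

$$\psi(y)=-\lambda\log E_{\mu^+}e^{-\psi(D^\mu)/\lambda}\le E_\pi\psi(D^\mu)+\lambda w.$$

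Hence $\psi(D^\mu)\le P(g+\lambda w+E_\pi\psi(D^\mu))$, and unrolling completes the proof. □

### A.2 Proofs of Theorems 1 and 2 and Corollary 1

**Theorem 1.** Take $m,b>0$ with $\Delta(\mu)\le m$ and $L(\pi;\mu)\le\varphi(b)$. By (8), $W\le\varphi(b)$. Since $x-\psi_\lambda(x)$ is nondecreasing, Lemma 1 gives

$$D^\pi\le D^\mu-\psi_\lambda(D^\mu)+(1+\lambda)W\le m-\psi_\lambda(m)+(1+\lambda)\varphi(b).$$

Choose $\lambda=(1-e^{-m})/(e^b-1)$, so that $\psi_\lambda(m)=\lambda b$. The right side becomes

$$m+\varphi(b)-\lambda(1-e^{-b})=m+\varphi(b)-(1-e^{-m})e^{-b}=\varphi(m+b).$$

Letting $m$ and $b$ decrease to $\Delta(\mu)$ and $\varphi^{-1}(L(\pi;\mu))$ proves (9).

For the rates, let $x_k=\max\{\Delta(\pi_k)-\Gamma(b),0\}$, so that $x_0\le B$. Since $e^{-\Gamma(b)-b}=1-b$, inequality (9) gives

$$x_{k+1}\le x_k-(1-b)(1-e^{-x_k})\le x_k-(1-b)(1-e^{-1})\min\{x_k,1\}.$$

This proves the first rate. Now let $b=0$. While $x_k\ge1$, each step removes at least $1-e^{-1}$, so the sum of $e^{-x_k}$ over these steps is $O(1)$. Each step also removes at least $1-e^{-x_k}$, so there are at most $B+O(1)$ of them. Afterwards, $x_{k+1}\le\varphi(x_k)\le x_k^2/2$, and $j$ further steps leave at most $2^{1-2^j}$. □

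**Theorem 2.** Let $m=\Delta(\pi)$ and $b=\varphi^{-1}(L(\pi;\pi))<1$. By (9), $m\le m+b-1+e^{-m-b}$. This rearranges to $m\le\Gamma(b)$. □

**Corollary 1.** The claim is immediate if the root is bad. Otherwise, modify the environment so that each bad $z$ ends the episode with outcome $Q^\pi(z)$. This preserves $Q^\pi$, and hence $\pi^+$, and it makes $L(\pi;\pi)\le\varphi(b)$. The proof of Theorem 2 did not use the range of the outcome. So every policy has value at most $J(\pi)+\beta\Gamma(b)$ in the modified environment. The value of $\pi^*$ there is $J(\pi^*)-E_0^{\pi^*}[(Q^*-Q^\pi)(Z);Z\text{ exists}]$. □

### A.3 Proofs of Lemma 2 and Theorem 3

**Lemma 2.** We may assume $\eta>0$. Let $u(z)=E_z^\mu[\sum_tc(S_t)]\in[0,\eta]$, so that $u=P(c+E_\mu u)$. For $x\ge0$, define

$$\chi(x)=\eta\log(2-e^{-x/\eta}).$$

This function is increasing, concave and 1-Lipschitz. It satisfies $\chi(0)=0$, $\chi(\eta)\le\eta/2$, and $\chi'\ge1/(2e-1)\ge1/5$ on $[0,\eta]$.

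Let $y=-\eta\log E_{\mu^+}e^{-u/\eta}\ge0$. The two sides of (12) give

$$y\le E_\mu u+\eta g,\qquad E_\pi\chi(u)\le\eta\log E_{\mu^+}e^{\chi(u)/\eta}+\eta w=\chi(y)+\eta w.$$

Thus $E_\pi\chi(u)\le\chi(E_\mu u)+\eta(g+w)$. By Jensen's inequality,

$$P\chi(E_\mu u)\le\chi(PE_\mu u)=\chi(u-Pc)\le\chi(u)-Pc/5.$$

Combining these bounds gives $\chi(u)\ge P\big(c/5-\eta(g+w)+E_\pi\chi(u)\big)$. Unroll and use $\chi(u)\le\eta/2$. □

**Lemma 3.** *If $W\le\rho(\frac12+G)$ at every restart point, with $0\le\rho\le1/10$, then $\Delta(\pi)\le\Delta(\mu)-0.4\min\{\Delta(\mu),1\}+\rho$.*

*Proof.* Apply Lemma 1 with $m=\Delta(\mu)$ and $\lambda=1$. It gives $(1+\rho)G\ge\psi_1(D^\mu)-\rho/2$, and therefore

$$D^\pi\le D^\mu-(1-\rho)G+\frac\rho2\le D^\mu-\frac9{11}\psi_1(D^\mu)+\rho\le m-\frac9{11}\log(2-e^{-m})+\rho.$$

The function $\log(2-e^{-m})$ is concave, increasing and zero at $0$. It is therefore at least $\min\{m,1\}\log(2-e^{-1})$. Finally, $\frac9{11}\log(2-e^{-1})>0.4$. □

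**Theorem 3.** Lemma 2 with $c=w$ gives $W\le5\eta(\frac12+G+W)$. Since $\eta\le1/60$, this implies $W\le6\eta(\frac12+G)$. Apply Lemma 3. □

### A.4 Preliminary results for Theorem 4

The next lemma is a discrete form of Khasminskii's moment bound.

**Lemma 4.** *Let $c\ge0$ and $X=\sum_tc(S_t)$, and suppose $\max_sc(s)+\max_zE_z^\mu X\le U$. Under $\mu$, from any start, $EX^j\le j!\,U^{j-1}EX$ for all $j\ge1$, and $Ee^{X/(2U)}\le2$.*

*Proof.* From any state, $EX\le U$. With $X_t=\sum_{i\ge t}c(S_i)$, telescoping gives $X^j\le j\sum_tc(S_t)X_t^{j-1}$. By induction and the Markov property, $E[X_t^{j-1}|S_t]\le(j-1)!\,U^{j-1}$. This proves the moment bound. Summing the exponential series proves the second claim. □

**Lemma 5.** *Consider a round of Algorithm 2 in which $\Delta(\mu)\le B$. Under the hypotheses of Theorem 4, $e_\mu(\hat f)\le14\zeta$ with conditional probability at least $1-\delta/K$.*

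*Proof.* All implied constants are universal. Let $q=Q^\mu/\beta$ and $\xi=Y-M_q$. For a function $h$, let $V_h=\sum_t\mathrm{Var}_\mu(h(S_t,\cdot))$. Since $\Delta(\mu)\le B$, we have $|q|\le B$. The geometric tail of the episode length justifies all interchanges of sums and expectations.

**Step 1: orthogonality.** Given the history through $A_t$, the conditional mean of $Y$ is

$$q(S_t,A_t)-\sum_{i\le t}\mathrm{KL}_{S_i}(\mu\|\pi_{\rm ref}).$$

The sum is known before $A_t$ is drawn. Hence, for every $h$ and from any start,

$$E[M_hY]=E\Big[\sum_t\mathrm{Cov}_\mu\big(h(S_t,\cdot),q(S_t,\cdot)\big)\Big]=E[M_hM_q].$$

So $E[M_h\xi]=0$. Orthogonality of martingale increments also gives $EM_h^2=EV_h$.

**Step 2: tails of $\xi$.** Because $\mu/\pi_{\rm ref}\le e^{2B}$, each $\mathrm{KL}_s(\mu\|\pi_{\rm ref})$ is at most $2B$. By (1), their expected sum from any $z$ is at most $B-q(z)\le2B$. Lemma 4 shows that $Y$ has exponential tails of scale $O(B)$ from any start.

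By Step 1, $E_zV_q=E_zM_q^2\le E_zY^2=O(B^2)$. Each term of $V_q$ is at most $B^2$. Lemma 4 then gives $Ee^{\lambda^2V_q}\le2$ for $|\lambda|\le c_1/B$, where $c_1\le1/2$ is a small universal constant.

The increments of $M_q$ are at most $2B$ in absolute value. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $Ee^{\lambda M_q-\lambda^2V_q}\le1$ for these $\lambda$. Cauchy–Schwarz gives $Ee^{\lambda M_q/2}\le\sqrt2$. Thus $\xi$ has exponential tails of scale $O(B)$, and there is $\tau$ with

$$B\le\tau=O(B\log(B/\zeta)),\qquad E[\xi^4;|\xi|>\tau]\le\zeta^2.$$

**Step 3: variance of the excess loss.** Fix $f\in\mathcal F$, and let $h=f/\beta-q$ and $x=e_\mu(f)$. For episodes started from $\omega$, the excess loss

$$(Y-M_{f/\beta})^2-\xi^2=M_h^2-2M_h\xi$$

has mean $x$, by Step 1. Assumption 1 gives $\max_zE_zV_h\le Cx$. Since $|h|\le2B$, Lemma 4 yields $EV_h^2\le2(4B^2+Cx)x$.

We use the Burkholder–Rosenthal inequality (Burkholder, 1973): a martingale $M$ with increments $d_t$ and predictable variation $V$ satisfies $EM^4=O(EV^2+E\sum_td_t^4)$. Here $|d_t|\le4B$, so $EM_h^4=O(B^2x+Cx^2)$. Moreover,

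$$E[M_h^2\xi^2]\le\tau^2x+\tfrac12EM_h^4+\tfrac12\zeta^2.$$

The excess loss therefore has variance $O(Cx^2+\tau^2x+\zeta^2)$.

**Step 4: selection.** By (10), $C\le1/\zeta$. For large enough $c_0$, the variance of a group mean is thus at most $(x/2+\zeta)^2/8$. By Chebyshev's inequality, each group satisfies

$$\big|\hat L_j(f)-\hat L_j(Q^\mu)-e_\mu(f)\big|\le e_\mu(f)/2+\zeta\tag{13}$$

with probability at least $7/8$. By Hoeffding's inequality and a union bound, with probability at least $1-|\mathcal F|e^{-N/32}\ge1-\delta/K$, every $f$ satisfies (13) in more than $3N/4$ groups.

Any two functions then satisfy (13) together in a majority of groups. Hence

$$\tfrac12e_\mu(f)-\tfrac32e_\mu(f')-2\zeta\le\mathrm{median}_j\big(\hat L_j(f)-\hat L_j(f')\big)\le\tfrac32e_\mu(f)+2\zeta.$$

By Assumption 2, some $f^\circ$ has $e_\mu(f^\circ)\le\zeta$. Taking $f=f^\circ$ shows that the minimax value in Algorithm 2 is at most $3.5\zeta$. Taking $f=\hat f$ and $f'=f^\circ$ gives $\frac12e_\mu(\hat f)-3.5\zeta\le3.5\zeta$. □

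### A.5 Proof of Theorem 4

Consider a round with $\Delta(\mu)\le B$ in which the conclusion of Lemma 5 holds. Let $\pi=(1-\alpha)\pi_{\hat f}+\alpha\pi_{\rm ref}$.

**Step 1: estimation error.** Let $c(s)=\mathrm{KL}_s(\pi_{\hat f}\|\mu^+)$ and $h=(\hat f-Q^\mu)/\beta$. Write $o(s)=\max_ah(s,a)-\min_ah(s,a)$.

The policy $\pi_{\hat f}$ is the exponential tilt of $\mu^+$ by $h$. With $F(t)=\log E_{\mu^+}e^{th}$, we have $F''\le o^2/4$, and so $c=\int_0^1tF''(t)\,dt\le o^2/8$. Every action has probability at least $\alpha p_0$ under $\mu$, so $\mathrm{Var}_\mu(h)\ge\alpha p_0o^2/2$. By Assumption 1 and (10),

$$\max_zE_z^\mu\Big[\sum_tc(S_t)\Big]\le\frac{C\,e_\mu(\hat f)}{4\alpha p_0}\le\eta.\tag{14}$$

**Step 2: mixing error.** Let $H^2(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$, which is at most $\mathrm{KL}(p\|q)$. We need the reverse comparison of Birgé & Massart (1998): if $\log(p/q)\le2B$, then $\mathrm{KL}(p\|q)\le(2+2B)H^2(p,q)$.

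To verify it, set $x=\log(p/q)$ and $y=1-e^{-x/2}$. Then $\mathrm{KL}(p\|q)=E_p\varphi(x)$, $H^2(p,q)=E_py^2$ and $\varphi(x)=x-2y+y^2$. For $y\le0$, we have $x-2y\le y^2$. For $y>0$, the series $x=2\sum_{j\ge1}y^j/j$ gives $x-2y\le(1+x)y^2$.

Apply this comparison to $p=\pi_{\rm ref}$ and $q=\mu^+$, which is valid because $|Q^\mu|\le1$. Convexity of KL and the triangle inequality for $H$ give, at every state,

$$w\le c+\alpha\,\mathrm{KL}(\pi_{\rm ref}\|\mu^+)\le c+8\alpha B\big(\mathrm{KL}(\pi\|\pi_{\rm ref})+w\big).\tag{15}$$

By (1), $Q^*\ge0$ and Lemma 1,

$$E_z^\pi\Big[\sum_t\mathrm{KL}_{S_t}(\pi\|\pi_{\rm ref})\Big]\le B+D^\pi(z)\le2B+W(z).$$

**Step 3: progress.** Sum (15) along $\pi$, and apply Lemma 2 to (14):

$$W\le5\eta(\tfrac12+G+W)+16\alpha B(B+W)\le6\eta(\tfrac12+G+W).$$

Since $\eta\le1/70$, it follows that $W\le7\eta(\frac12+G)$. Lemma 3 gives

$$\Delta(\pi_{k+1})\le\Delta(\pi_k)-0.4\min\{\Delta(\pi_k),1\}+7\eta.\tag{16}$$

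This preserves $\Delta\le B$, which holds initially. By induction and a union bound, (16) holds in all rounds with probability at least $1-\delta$.

While $\Delta\ge1$, each round removes at least $0.3$. Once $\Delta\le1$, the next value is at most $0.6\Delta+7\eta\le1$. So $\Delta\le1$ after $\lceil4B\rceil$ rounds. After $\lceil2\log(1/\eta)\rceil$ more rounds, $\Delta\le\eta+17.5\eta<\epsilon/\beta$. The number of episodes is $KNn$, which has the stated order. □

### A.6 Proof of Theorem 5

The states are the turns $1,\dots,T$, and the episode starts at turn 1. The action *wait* moves to the next turn, or ends the episode at turn $T$. The action *quit* ends the episode. The reference policy quits with probability $p$.

Say that $x$ is the *tilt of $p$ by $y\ge0$* if $\frac x{1-x}=e^y\frac p{1-p}$. The Bernoulli divergence is then $\mathrm{kl}(x,p)=xy+\log(1-x(1-e^{-y}))$. Hence

$$\mathrm{kl}(x,p)\le x\varphi(y),\qquad\text{and}\qquad\mathrm{kl}(x,p)\ge x(\varphi(y)-x)\ \text{ if }x\le\tfrac12.\tag{17}$$

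An episode quits at most once. The first bound therefore shows:

$$\text{if }\pi\text{ is the tilt of }\mu^+\text{ by }b\text{ at every turn, then }L(\pi;\mu)\le\varphi(b).\tag{18}$$

For (a) and (b), let every outcome equal 1, so that $\pi^*=\pi_{\rm ref}$. A policy with quitting probabilities $x_t$ has suboptimality $\beta d_t$ from turn $t$, where

$$d_{T+1}=0,\qquad d_t=\mathrm{kl}(x_t,p)+(1-x_t)d_{t+1}.$$

Its improved policy is the tilt of $p$ by $d_{t+1}$ at turn $t$.

**Part (a).** Let $\pi_0$ be the tilt of $p$ by $\varphi^{-1}(m_0)$, so that $\Delta(\pi_0)\le m_0$ by (17). Let $\pi_{k+1}$ be the tilt of $p$ by $d^{(k)}_{t+1}+b_k$ at turn $t$. By (18), this is a run of Algorithm 1, and Theorem 1 gives $d_t^{(k)}\le m_k$.

All quitting probabilities are at least $p$. Fix $p$ and $t$, and let $T\to\infty$. By induction on $k$ and dominated convergence, $d_t^{(k)}$ tends to a limit $d^{(k)}$ that does not depend on $t$. Here $d^{(k+1)}=\mathrm{kl}(x,p)/x$, where $x$ is the tilt of $p$ by $d^{(k)}+b_k$. The same formula holds for $d^{(0)}$ with tilt $\varphi^{-1}(m_0)$. By (17), $d^{(k)}\to m_k$ as $p\to0$. Choose $p$ small and then $T$ large.

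**Part (b).** Define a single policy backward from the last turn, with $x_t$ the tilt of $p$ by $d_{t+1}+b$. By (18), $L(\pi;\pi)\le\varphi(b)$.

Since $d<\Gamma(b)$, there is $c\in(0,1)$ with $\varphi(u+b)-u=b-1+e^{-u-b}\ge c$ for all $u\in[0,d]$. Take $p$ so small that its tilt by $d+b$ is at most $c/2$. Whenever $d_{t+1}\le d$, inequality (17) gives

$$d_t-d_{t+1}\ge x_t(c-x_t)\ge pc/2.$$

The backward recursion therefore exceeds $d$ after finitely many steps. Let $T$ be that number of steps.

**Part (c).** Let $b=\varphi^{-1}(\kappa)>1$, $x=\min\{(b-1)/2,1/2\}$ and $y=2\log B$. Choose $p$ so that $x$ is its tilt by $y+b$. Then $p\le\beta^2$. By (17), the number $\sigma=\mathrm{kl}(x,p)-xy$ lies in $[x(b-1)/2,\ xb]$. Set

$$T=\lfloor(B-y)/\sigma\rfloor,\qquad v_t=B-y-(T+1-t)\sigma.$$

Then $0\le v_1<\sigma$ and $T=O_\kappa(B)$. Let quitting at turn $t$ succeed with probability $\beta(v_{t+1}+y)$, and let waiting at turn $T$ succeed with probability $\beta v_{T+1}$. These numbers lie in $[0,1]$.

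Let $\pi$ quit with probability $x$ at every turn. By backward induction, its regularized value from turn $t$ is $\beta v_t$. Quitting thus exceeds waiting in $Q^\pi$ by $\beta y$, and $\pi^+$ is the tilt of $p$ by $y$. By (18), $L(\pi;\pi)\le\kappa$.

The success rate of $\pi$ is its regularized value plus its KL cost. By (17), this is at most $\beta(\sigma+\varphi(y+b))=O_\kappa(\beta\log B)$. On the other hand, the success rate of $\pi^*$ is at least $J(\pi^*)$. That value is at least the regularized value of always waiting, which is

$$1-\beta y+\beta T\log(1-p)=1-O_\kappa(\beta\log B).\qquad\square$$

### A.7 Proof of Theorem 6

Suppose (11) holds. The term $e^{-x}-1$ has mean zero under $\pi$ at every state, so $L\le L_\ell/c$. Theorem 2 shows that $\ell$ is horizon-free.

Conversely, let $\kappa$ and $M$ witness that $\ell$ is horizon-free. Set $c=\kappa/(M+1)$ and $u=\ell-c\varphi$. Condition (11) asks for a $\lambda$ with

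$$\frac{-u(x)}{e^{-x}-1}\le\lambda\le\frac{u(y)}{1-e^{-y}}\qquad\text{for all }x<0<y.$$

If none exists, then some $x<0<y$ satisfy

$$(1-e^{-y})u(x)+(e^{-x}-1)u(y)<0.\tag{19}$$

For small $t>0$, let $\pi$ give three actions the probabilities $t(1-e^{-y})$, $t(e^{-x}-1)$ and the remainder. Define $\pi_{\rm ref}$ by multiplying these probabilities by $e^{-x}$, $e^{-y}$ and $1$. The results sum to one. Choose $t$ so that $k=\mathrm{KL}(\pi\|\pi_{\rm ref})\in(0,1]$.

Repeat this decision for $T$ turns, where $M<Tk\le M+1$. Let the actions have no effect, and let the outcome be constant. Then $\pi^+=\pi^*=\pi_{\rm ref}$, the three reward errors are $x$, $y$ and $0$ in units of $\beta$, and $\Delta(\pi)=Tk>M$. But (19) gives $L_\ell(\pi;\pi)<cTk\le\kappa$, a contradiction. □

### A.8 Proof of Proposition 1

Take one successful action $a^*$ with $\pi_{\rm ref}(a^*)=1/2$, and failing actions $a_0,\dots,a_K$ that share the remaining mass. With one turn, $\mu^+=\pi^*$ for every $\mu$. Also, $\pi^*(a^*)\ge1-e^{-1/\beta}$.

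Let $\pi_k$ agree with $\pi^*$ on $a_0,\dots,a_{k-1}$. Let it put a small mass $\epsilon_k\le\eta$ on each of $a^*,a_{k+1},\dots,a_K$, and the remaining mass on $a_k$. Then $\pi_{k+1}$ has zero error on $a_0,\dots,a_k$, and each other action has probability $\epsilon_k$ under $\pi_k$. The loss in round $k$ is thus $\epsilon_k$ times a finite number determined by $\epsilon_{k+1}$. Choose $\epsilon_K,\epsilon_{K-1},\dots,\epsilon_0$ in that order, each sufficiently small. □

## B LIMITATIONS

Our guarantees concern the regularized objective and the losses stated here. They do not cover the cross-entropy and DPO objectives of PRIME, iStar or BARS. Theorems 1–3 require accuracy from restart points, and an average over prompts alone does not meet their hypotheses. The constant $1/60$ in Theorem 3 and the exponents in Theorem 4 are not claimed to be optimal.

Theorem 4 counts episodes, so the number of turns sampled still grows with their length. It is horizon-free only when $C$, $p_0$ and $|\mathcal F|$ are. This excludes fixed-length tasks whose state records the turn index, and discretizing a parametric class can add a logarithm of the horizon to $\log|\mathcal F|$. Algorithm 2 enumerates $\mathcal F$, and we have not evaluated it empirically.
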